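\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\At}{\mathit{At}}
\newcommand{\hd}{\mathit{hd}}
\newcommand{\bd}{\mathit{bd}}
\newcommand{\hs}{\mathit{hset}}
\newcommand{\Sp}{\mathit{Sup}}
\newcommand{\n}{\mathbf{not}}
\newcommand{\lar}{\leftarrow}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PB}{\mathcal{PB}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof of the embedding theorems for logic programs with
monotone abstract constraint atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main results of Marek,
Niemel\"a and Truszczy\'nski on propositional programs built of monotone
constraints over finite sets of atoms. These programs generalize
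(1) normal programs with their models, supported models and stable models,
(2) lparse programs with non-negative integer weights and their stable
models, and (3) disjunctive programs with their possible models. We verify
a single condition on pairs of sets directly from the definition of each
semantics. The translations visibly preserve it, so no two computations
ever have to be compared. Two of the original translations involving lparse
programs fail in special cases. We give counterexamples and prove the
results for repaired translations.
\end{abstract}

\section{Introduction}

In this paper, we revisit the theorem that three formalisms of logic
programming are special cases of programming with monotone abstract
constraints. They are normal programs \cite{gl88}, lparse programs
\cite{sns02}, and disjunctive programs under the possible-model semantics
\cite{si94}. The theorem is due to Marek, Niemel\"a and Truszczy\'nski
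\cite[Sections 8--10]{mnt}. It needs a proof because the four definitions
are so unlike. One rests on nondeterministic computations, two on least
models of different reducts, and one on a family of split programs.

The proof in \cite{mnt} first develops a theory of computations. It shows
that their results are supported models, that every model has a canonical
computation, and that this computation dominates all others inside the
model. Each embedding then needs further results: on the one-step
provability operator for normal programs, on definite programs and on
adding constraint clauses for lparse programs, and on a distinguished split
program for possible models. In each case, the argument ends by identifying
two iterations stage by stage.

Our goal is to do without this theory. We call a model $M$ \emph{founded}
if every proper subset $N$ of $M$ activates a clause whose head mentions an
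atom of $M\setminus N$. Each of the four definitions selects exactly the
founded models, and in each case the proof takes one or two paragraphs.
The embeddings then follow by reading the translations clause by clause.
Only one iteration is constructed in the whole paper. Normal and lparse
programs are handled by the same lemma on least models, and supported models
need no separate argument.

Foundedness is not our idea. It is the absence of unfounded sets, which is
known to characterize the stable models of normal and disjunctive programs
\cite{sz90,lrs97}. Evaluating a body in a pair of sets comes from
\cite{pe97,tu03}. The closest work is that of Liu and Truszczy\'nski
\cite{lt06} on $M$-maximal models. Our Theorem~\ref{t:main} can be read off
their Propositions 4 and 7, which rest on the theory of canonical
computations and serve there to study strong equivalence. What we add is a
direct proof of the criterion, and the observation that it replaces
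everything else in the proofs of the embeddings. We use no result from these
papers or from \cite{mnt}.

We work in the setting of \cite{mnt}: programs are propositional, each clause
involves finitely many atoms, and lparse weights are non-negative integers.
Programs may be infinite. Theorems \ref{t:normal}--\ref{t:disj} are the
embedding results. The translations are those of \cite{mnt}, with two
repairs to the arXiv text. First, the translation into lparse programs
replaces a clause that can never apply by a tautology, and this tautology
cannot be arbitrary (Example~\ref{x:f}). Second, the elimination of negative
literals, stated there without proof, needs an extra constraint when such a
literal occurs in a head (Example~\ref{x:neg}). Outside these two cases the
translations are unchanged.

\section{Basic concepts}

We recall the definitions of \cite{mnt}. Let $\At$ be a set of atoms. A
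\emph{monotone constraint} is a family $C$ of subsets of $\At$ that is closed
under supersets. For a finite $X\subseteq\At$, the expression $C(X)$ is an
\emph{ac-atom} with the \emph{atom set} $X$. A set $M\subseteq \At$ satisfies
it, written $M\models C(X)$, if $M\cap X\in C$. Thus, the truth of $C(X)$
depends only on $M\cap X$ and persists when $M$ grows.

Let $\F$ be a class of monotone constraints. A \emph{monotone $\F$-program}
is a set of clauses
\begin{equation}\label{e:clause}
r=\quad A\lar B_1,\ldots,B_m,\n(C_1),\ldots,\n(C_n),
\end{equation}
where $A$, $B_i$ and $C_j$ are ac-atoms with constraints from $\F$. We write
$\hd(r)$ for the head $A$, $\hs(r)$ for the atom set of $A$, and $\bd(r)$ for
the body. Models are defined by reading $\n$ as negation and $\lar$ as
implication. For a program $P$, the set $\hs(P)$ is the union of the head
sets $\hs(r)$ of its clauses, and $P(X)$ consists of the clauses whose bodies
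$X$ satisfies. A model $M$ of $P$ is \emph{supported} if
$M\subseteq\hs(P(M))$.

\begin{definition}\label{d:stable}
The \emph{reduct} $P^M$ contains the clause $A\lar B_1,\ldots,B_m$ for each
clause (\ref{e:clause}) of $P$ such that $M$ satisfies no $C_j$. A
\emph{$P^M$-computation} is a chain
$\emptyset=X_0\subseteq X_1\subseteq\cdots$ such that, for every $t\geq 0$,
the set $X_{t+1}$ is contained in $\hs(P^M(X_t))$ and satisfies the head of
every clause in $P^M(X_t)$. A set $M$ is a \emph{stable model} of $P$ if it is
the union of a $P^M$-computation.
\end{definition}

Let $W$ map a finite set $X$ of atoms to non-negative integers, and let $k$
be an integer. The \emph{weight atom} $kW$ is the monotone ac-atom with the
atom set $X$ that holds in $M$ when $k\leq\sum_{a\in M\cap X}W(a)$. If all
weights are 1, we write $kX$. Programs built of weight atoms are called
\emph{$\PB$-programs}.

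\section{Stable and founded models of monotone $\F$-programs}

Let $N\subseteq M$ and let $r$ be the clause (\ref{e:clause}). We write
$(N,M)\models\bd(r)$ if $N$ satisfies every $B_i$ and $M$ satisfies no $C_j$.
This relation has two evident properties.
\begin{itemize}
\item[(B1)] It persists when $N$ grows inside $M$, and for $N=M$ it means
$M\models\bd(r)$.
\item[(B2)] If it holds for the union $N$ of a chain
$X_0\subseteq X_1\subseteq\cdots$, then it holds for some $X_t$. Indeed, for
large $t$ the sets $X_t$ and $N$ agree on the finitely many atoms of $r$.
\end{itemize}

\begin{definition}\label{d:founded}
For $N\subseteq M$, let
\[
\Sp_P(N,M)=M\cap\bigcup\{\hs(r)\colon r\in P,\ (N,M)\models\bd(r)\}.
\]
A model $M$ of $P$ is \emph{founded} if $\Sp_P(N,M)\not\subseteq N$ for every
proper subset $N$ of $M$.
\end{definition}

By the definition of the reduct, $\Sp_P(N,M)=M\cap\hs(P^M(N))$. By (B1), this
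set grows with $N$, and a model $M$ is supported exactly when
$\Sp_P(M,M)=M$.

\begin{example}
Let $P$ consist of the clauses $1\{a,b\}\lar$ and $1\{c\}\lar 2\{a,c\}$. The
model $M=\{a,b\}$ is founded, since $\Sp_P(N,M)=M$ for all $N\subseteq M$. The
model $M=\{a,c\}$ is supported but not founded, since
$\Sp_P(\{a\},M)=\{a\}$.
\end{example}

\begin{theorem}\label{t:main}
The stable models of a monotone $\F$-program $P$ are its founded models.
\end{theorem}
\begin{proof}
Let $M$ be the union of a $P^M$-computation $(X_t)$. If $r\in P$ and
$M\models\bd(r)$, then $(X_t,M)\models\bd(r)$ for some $t$, by (B2). Hence
$X_{t+1}$ satisfies $\hd(r)$, and so does its superset $M$. Thus, $M$ is a
model. Now let $N\subsetneq M$. The computation starts inside $N$ and leaves
it, so there is $t$ with $X_t\subseteq N$ and $X_{t+1}\not\subseteq N$. Since
\[
X_{t+1}\subseteq\Sp_P(X_t,M)\subseteq\Sp_P(N,M),
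\]
we get $\Sp_P(N,M)\not\subseteq N$.

Conversely, let $M$ be a founded model. Put $X_0=\emptyset$ and
$X_{t+1}=\Sp_P(X_t,M)$. These sets form a chain, since $\Sp_P(N,M)$ grows
with $N$. If $r\in P$ and $(X_t,M)\models\bd(r)$, then $M$ satisfies $\bd(r)$,
by (B1), and hence $\hd(r)$. As $X_{t+1}$ agrees with $M$ on $\hs(r)$, it
satisfies $\hd(r)$ too. Thus, $(X_t)$ is a $P^M$-computation. By (B2), its
union $N$ satisfies $\Sp_P(N,M)\subseteq N$. Since $M$ is founded, $N=M$.
\end{proof}

We will not need computations again. Definition~\ref{d:founded} refers only
to models, head sets and the relation $(N,M)\models\bd(r)$. We will apply it
word for word to other kinds of programs, once these are specified. We say
that programs $P$ and $Q$, possibly of different kinds, \emph{match} if they
have the same models and $\Sp_P(N,M)=\Sp_Q(N,M)$ for every such model $M$ and
every $N\subseteq M$. Matching programs have the same supported models and
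the same founded models.

The other semantics are defined through least models. The following standard
fact covers all of them.

\begin{lemma}\label{l:least}
Let $H$ be a set of rules whose bodies are conditions preserved under
supersets, and whose heads are single atoms or empty (that is, false). A
model $M$ of $H$ is the least model if and only if every $N\subsetneq M$
satisfies the body of a rule whose head is in $M\setminus N$.
\end{lemma}
\begin{proof}
If a subset of a model satisfies the body of a rule, then so does the model.
The rule then has a head, and the head lies in the model. It follows that the
intersection of two models is a model, so a minimal model is the least one.
It also follows that $N\subseteq M$ fails to be a model exactly when it
satisfies the body of a rule with the head in $M\setminus N$. Thus, the
condition of the lemma says that $M$ is minimal.
\end{proof}

\section{Normal programs as monotone $\F$-programs}\label{s:normal}

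A \emph{disjunctive program} is a set of clauses
\[
r=\quad c_1\vee\cdots\vee c_k\lar a_1,\ldots,a_m,\n(b_1),\ldots,\n(b_n)
\]
built of atoms, with $k\geq 0$. We put $\hs(r)=\{c_1,\ldots,c_k\}$ and write
$(N,M)\models\bd(r)$ if every $a_i$ is in $N$ and no $b_j$ is in $M$. The
program $P^{ca}$ is obtained from $P$ by rewriting each clause $r$ as
\[
1\{c_1,\ldots,c_k\}\lar 1\{a_1\},\ldots,1\{a_m\},
\n(1\{b_1\}),\ldots,\n(1\{b_n\}).
\]
This changes neither the head set, nor the sets that satisfy the head, nor
the pairs that satisfy the body. Hence \emph{$P$ and $P^{ca}$ match}.

We call $P$ \emph{normal} if $k\leq 1$ in all its clauses. When always $k=1$,
the program $P^{ca}$ is the translation $P^{pb}$ of \cite{mnt}. A model $M$ of
a normal program is \emph{supported} if each of its atoms is the head of a
clause whose body $M$ satisfies, that is, if $\Sp_P(M,M)=M$. The reduct $P^M$
keeps the clauses with no $b_j$ in $M$ and drops their negative literals. A
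set $M$ is \emph{stable} if it is the least model of $P^M$ \cite{gl88}.

\begin{proposition}\label{p:normal}
The stable models of a normal program $P$ are its founded models.
\end{proposition}
\begin{proof}
A set $M$ is a model of $P$ exactly when it is a model of $P^M$. For
$N\subseteq M$, the set $\Sp_P(N,M)$ consists of the atoms of $M$ that are
heads of clauses in $P^M$ whose bodies $N$ satisfies. Thus,
Lemma~\ref{l:least} applied to $P^M$ gives the assertion.
\end{proof}

\begin{theorem}\label{t:normal}
A normal program $P$ and the program $P^{ca}$ have the same models, the same
supported models and the same stable models.
\end{theorem}
\begin{proof}
The two programs match. By Proposition~\ref{p:normal} and
Theorem~\ref{t:main}, the stable models of each are its founded models.
\end{proof}

\section{Translations between lparse programs and $\PB$-programs}

A \emph{weighted set} $W$ assigns non-negative integers to finitely many
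literals $p$ and $\n(p)$. (In \cite{sns02,mnt}, negative weights are
abbreviations that are removed beforehand.) Summing over the literals in the
domain of $W$, we put
\[
W(N,M)=\sum_{p\in N}W(p)+\sum_{p\notin M}W(\n(p)).
\]
For integers $k\leq l$, the \emph{l-atom} $kWl$ holds in $M$ if
$k\leq W(M,M)\leq l$. An omitted upper bound stands for one that is too large
to be exceeded. An \emph{lparse program} is a set of clauses
\begin{equation}\label{e:lclause}
r=\quad kWl\lar k_1W_1l_1,\ldots,k_mW_ml_m.
\end{equation}
We let $\hs(r)$ be the set of atoms that occur unnegated in $W$.

\begin{definition}
The \emph{lparse-reduct} of $P$ with respect to $M$ contains a rule
\[
a\lar k_1'W_1',\ldots,k_m'W_m'
\]
for each clause (\ref{e:lclause}) of $P$ whose body $M$ satisfies and each
$a\in\hs(r)\cap M$. Here $W_i'$ is the restriction of $W_i$ to atoms, and
$k_i'=k_i-W_i(\emptyset,M)$. A model $M$ of $P$ is \emph{lparse-stable} if it
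is the least model of this reduct.
\end{definition}

For $N\subseteq M$ and the clause (\ref{e:lclause}), we write
$(N,M)\models\bd(r)$ if
\[
k_i\leq W_i(N,M)\quad\text{and}\quad W_i(M,M)\leq l_i
\qquad\text{for all } i.
\]

\begin{proposition}\label{p:lparse}
The lparse-stable models of an lparse program $P$ are its founded models.
\end{proposition}
\begin{proof}
All heads of the reduct lie in $M$, so $M$ is a model of the reduct. Let
$N\subseteq M$. Then $N\models k_i'W_i'$ means $k_i\leq W_i(N,M)$, and we have
$W_i(N,M)\leq W_i(M,M)$. Hence $(N,M)\models\bd(r)$ if and only if $M$
satisfies $\bd(r)$ and $N$ satisfies every $k_i'W_i'$. Thus, $\Sp_P(N,M)$ is
the set of heads of those rules of the reduct whose bodies $N$ satisfies, and
Lemma~\ref{l:least} gives the assertion.
\end{proof}

An lparse program is \emph{$\n$-free} if it has no negative literals. As in
\cite{mnt}, a model $M$ of such a program is \emph{supported} if each of its
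atoms occurs in the head of a clause whose body $M$ satisfies. Once more, this
says that $\Sp_P(M,M)=M$.

For a $\n$-free program $P$, the $\PB$-program $e(P)$ replaces each clause
(\ref{e:lclause}) by the two clauses
\[
e_1(r)=\quad kW\lar\beta
\qquad\text{and}\qquad
e_2(r)=\quad I\lar (l+1)W,\beta.
\]
Here $I$ is any weight atom that no set satisfies, and $\beta$ is the list
\[
k_1W_1,\ldots,k_mW_m,\n((l_1+1)W_1),\ldots,\n((l_m+1)W_m).
\]

\begin{theorem}\label{t:e}
A $\n$-free lparse program $P$ and the $\PB$-program $e(P)$ have the same
models and the same supported models. The lparse-stable models of $P$ are the
stable models of $e(P)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:lparse} and Theorem~\ref{t:main}, it suffices to show
that the programs match. Since weights are integers, $\beta$ and $\bd(r)$ hold
in the same pairs $(N,M)$. In particular, $M$ satisfies $r$ exactly when it
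satisfies both $e_1(r)$ and $e_2(r)$, which enforce the two bounds of the
head. The clauses $r$ and $e_1(r)$ have the same head set, so they contribute
the same atoms to $\Sp$. In a model $M$ the body of $e_2(r)$ is false. By
(B1), it is false in every pair $(N,M)$, so $e_2(r)$ contributes nothing.
\end{proof}

In the other direction, consider a $\PB$-clause
\[
r=\quad kW\lar k_1W_1,\ldots,k_mW_m,\n(l_1V_1),\ldots,\n(l_nV_n).
\]
If every $l_j$ is positive, we let $f(r)$ be the lparse clause
\[
kW\lar k_1W_1,\ldots,k_mW_m,0V_1(l_1-1),\ldots,0V_n(l_n-1).
\]
Otherwise, $f(r)$ is the tautology $0\emptyset\lar$, whose head set is empty.
We put $f(P)=\{f(r)\colon r\in P\}$.

\begin{theorem}\label{t:f}
A $\PB$-program $P$ and the $\n$-free lparse program $f(P)$ have the same
models and the same supported models. The stable models of $P$ are the
lparse-stable models of $f(P)$.
\end{theorem}
\begin{proof}
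Again, it suffices to show that the programs match. If every $l_j$ is
positive, then $r$ and $f(r)$ have the same head. Their bodies hold in the
same pairs, because both $\n(l_jV_j)$ and $0V_j(l_j-1)$ hold in $(N,M)$ exactly
when $V_j(M,M)<l_j$. Otherwise, the body of $r$ holds in no pair. Then $r$ and
$f(r)$ are satisfied by every set, and neither contributes to $\Sp$.
\end{proof}

\begin{example}\label{x:f}
In the second case, \cite{mnt} takes $f(r)$ to be $kW\lar kW$ and allows any
other tautology. The choice matters. The only stable model of
$0\{a\}\lar\n(0\{a\})$ is $\emptyset$, whereas $\{a\}$ is an lparse-stable model
of $0\{a\}\lar 0\{a\}$.
\end{example}

It remains to remove negative literals. Let $P$ be an lparse program and let
$B$ be the set of atoms $b$ such that $\n(b)$ occurs in $P$. We extend the
language by a new atom $\bar b$ for each $b\in B$. The $\n$-free program $P'$ is
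obtained by renaming every $\n(b)$ to $\bar b$ and adding the clauses
\begin{align}
1\{\bar b\}&\lar 0\{b\}0 &&\text{for each } b\in B,\label{e:def}\\
1\emptyset&\lar 2\{b,\bar b\}
&&\text{if } \n(b) \text{ occurs in a head in } P.\label{e:con}
\end{align}
For $M\subseteq\At$, we put $M^*=M\cup\{\bar b\colon b\in B\setminus M\}$.

\begin{theorem}\label{t:neg}
For every lparse program $P$, the map $M\mapsto M^*$ is a bijection from the
lparse-stable models of $P$ onto those of $P'$, and hence onto the stable
models of the $\PB$-program $e(P')$.
\end{theorem}
\begin{proof}
By Proposition~\ref{p:lparse} and Theorem~\ref{t:e}, it suffices to compare the
founded models of $P$ and $P'$. Let $K$ be a founded model of $P'$ and let
$b\in B$. By (\ref{e:def}), $K$ contains $b$ or $\bar b$. If (\ref{e:con}) is
present, $K$ does not contain both. If it is absent, then (\ref{e:def}) is the
only clause with $\bar b$ in its head set. Were both atoms in $K$, we would
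have $\Sp_{P'}(N,K)\subseteq N$ for $N=K\setminus\{\bar b\}$, a contradiction.
Thus, $K=M^*$ for $M=K\cap\At$.

Now fix any $M\subseteq\At$ and let $D=M^*\setminus M$. If $W'$ is the renamed
form of a weighted set $W$ of $P$, then
\[
W'(N\cup D,M^*)=W(N,M)\qquad\text{for all } N\subseteq M.
\]
The set $M^*$ satisfies (\ref{e:def}) and (\ref{e:con}). So the case $N=M$ shows
that $M^*\models P'$ if and only if $M\models P$. The clauses (\ref{e:def})
give $D\subseteq\Sp_{P'}(L,M^*)$ for every $L\subseteq M^*$. Hence the
condition of Definition~\ref{d:founded} holds for every $L$ that misses an
atom of $D$. The remaining proper subsets of $M^*$ are the sets $N\cup D$ with
$N\subsetneq M$. For them, the displayed identity gives
\[
\Sp_{P'}(N\cup D,M^*)=\Sp_P(N,M)\cup D.
\]
Thus, $M^*$ is a founded model of $P'$ if and only if $M$ is one of $P$.
\end{proof}

\begin{example}\label{x:neg}
The translation in \cite{mnt} omits the clauses (\ref{e:con}), but they are
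needed. The program with the clauses $1\{b=1\}\lar$ and $1\{\n(b)=1\}\lar$ has
no model. Without (\ref{e:con}), its translation has the lparse-stable model
$\{b,\bar b\}$.
\end{example}

\section{Possible models as stable models}

We use the semantics of \cite{si94} in the form given in \cite{mnt}.

\begin{definition}
Let $P$ be a disjunctive program, and choose a set $S_r\subseteq\hs(r)$ for
every $r\in P$. The resulting \emph{split program} contains the clause
$c\lar\bd(r)$ for each $r\in P$ and $c\in S_r$, and the clause $\lar\bd(r)$ for
each $r\in P$ with $S_r=\emptyset$. A \emph{possible model} of $P$ is a stable
model of some split program.
\end{definition}

\begin{theorem}\label{t:disj}
The possible models of a disjunctive program $P$ are the stable models of
$P^{ca}$.
\end{theorem}
\begin{proof}
Split programs are normal, and $P$ matches $P^{ca}$. By
Proposition~\ref{p:normal} and Theorem~\ref{t:main}, we have to show that $M$ is
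a founded model of some split program if and only if it is a founded model
of $P$.

Let $M$ be a founded model of a split program $Q$. If $r\in P$ and
$M\models\bd(r)$, then $\emptyset\neq S_r\subseteq M$. Thus, $M$ is a model of
$P$. It is founded, because $S_r\subseteq\hs(r)$ gives
$\Sp_Q(N,M)\subseteq\Sp_P(N,M)$ for all $N\subseteq M$.

Conversely, let $M$ be a founded model of $P$, and let $Q$ be the split
program given by $S_r=\hs(r)\cap M$. All head atoms of $Q$ lie in $M$, and
$S_r=\emptyset$ only if $\bd(r)$ is false in $M$. Thus, $M$ is a model of $Q$.
It is founded, because $\Sp_Q(N,M)=\Sp_P(N,M)$ for all $N\subseteq M$.
\end{proof}

\section{Discussion}

The proof shows why the four semantics agree. Each of them accepts a model
$M$ exactly when no proper subset of $M$ is closed under the map
$N\mapsto\Sp_P(N,M)$. This map does not record which subsets of a head set
satisfy the head. That information is used only to decide whether $M$ is a
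model. The nondeterminism of computations, the choice of a split program and
the upper bounds in lparse heads therefore need no theory of their own.

Two constructions in our proofs are taken from \cite{mnt}. The chain in the
second half of the proof of Theorem~\ref{t:main} is the canonical computation,
and the split program given by $S_r=\hs(r)\cap M$ is the one denoted there by
$s(P,M)$. We need neither the maximality of the former nor a comparison of
the two. Treating head atoms as free choices, and the head itself as a test on
models, also underlies the translation of weight constraints by Ferraris and
Lifschitz \cite{fl05} and that of possible models by Inoue and Sakama
\cite{is98}.

We have reproved the embedding results of \cite{mnt}, and not its other
results, such as those on greatest derivable models. The finiteness of atom
sets of ac-atoms enters Theorem~\ref{t:main} only through (B2). Infinite atom
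sets call for the transfinite computations of \cite{lt06}. Monotonicity is
used throughout, and we make no claim about the semantics of non-monotone
constraints studied in \cite{spt07,he24}.

\end{document}
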